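# Unit effects and the communication complexity of completely positive theories

Claude

*Autonomous unpublished manuscript*

## Abstract

A generalised probabilistic theory is specified by a cone of states and a unit effect. Fiorini, Massar, Patra and Tiwary showed that completely positive $d\times d$ states give exponential savings in communication when a matrix must be computed in expectation. In that model the unit plays no role. We ask what the same cone achieves in the usual bounded-error model, and find that the unit decides the answer.

Two units were proposed for this cone. The all-ones matrix $J$ gives the power of classical one-way communication, and the identity $I$ gives the power of quantum one-way communication, both up to constant factors.

Mixtures of these two units are exponentially stronger than either. Up to polylogarithmic factors, the hardest problems that the unit $I+J/k$ solves with inverse polylogarithmic bias require $\sqrt k$ bits and $\min\{\sqrt k,d/k\}$ qubits.

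Finally, whatever the unit, $O(d)$ classical bits simulate one system to constant accuracy, although the state space has dimension of order $d^2$. This is optimal even for simulation by qubits.

## 1 Introduction

Generalised probabilistic theories (GPT) allow one to compare classical and quantum theory with their conceivable alternatives [2]. Communication tasks are a natural test. Random access coding, for instance, has been studied in generalised no-signalling theory and in polygon theories [2, 16], and [12] gives a general framework for such comparisons.

Fiorini, Massar, Patra and Tiwary [10] linked this subject to conic extensions of polytopes. They proved that a GPT computes a nonnegative matrix in expectation precisely when the matrix factorises through its cone. Their main example has as states the completely positive matrices, which are mixtures of quantum states with nonnegative amplitudes. It computes the slack matrix of the correlation polytope with exponentially less communication than classical theory. The corresponding gap with quantum theory, which they conjectured, now follows from [15]; see also [14] for recent exponential lower bounds. They suggested that such savings could be grounds for rejecting the theory.

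Computation in expectation places no limit on the variance of the output, so an advantage in this model need not be visible after a reasonable number of runs. The model is also insensitive to the unit effect. It is therefore natural to ask: *does the completely positive theory still outperform quantum theory when the answer must be correct with probability $2/3$, and does this depend on the unit?* To our knowledge this question has not been considered.

We begin with the two units proposed in [10], the all-ones matrix $J$ and the identity $I$. Neither outperforms quantum theory. For one-way decision problems, $J$ is equivalent to classical theory and $I$ is equivalent to quantum theory (Theorem 1).

One might expect a mixture of these units to have intermediate power. Our main result is that it is exponentially stronger than both, and we determine by how much (Theorems 2 and 3). Take the unit $I+J/k$ with $k\approx d^{\alpha}$, where $0<\alpha<1$. Among the problems that it solves with inverse polylogarithmic bias, and hence with polylogarithmic communication, the hardest require
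$$
d^{\alpha/2+o(1)}\ \text{ bits}\qquad\text{and}\qquad d^{\min\{\alpha/2,\;1-\alpha\}+o(1)}\ \text{ qubits}.
$$
The advantage over quantum theory peaks at $\alpha=2/3$. Up to that point qubits simulate the theory essentially no better than bits do.

The reason is that the term $J/k$ confines the normalised states, roughly speaking, to $k$-sparse vectors. An observable then needs bounded norm only on its $k\times k$ submatrices, and many new observables become available.

We then consider arbitrary units. A general cone of this dimension can require of order $d^2$ bits to simulate. We show that $O(d)$ bits always suffice for the completely positive cone, however badly conditioned the unit is (Theorem 4). Building on the constructions of [5, 10], we also give units that require $\Omega(d)$ qubits, and units that exponentially outperform two-way quantum communication on a total function (Theorem 5 and Corollary 6).

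Several ingredients come from earlier work. The observation that nonnegative amplitudes cost only a constant factor is used in the study of quantum proofs [13]. Our classical protocol extends the square-root bound known for quantum states [17, 20], and our hard distribution is in the spirit of hidden matching [11]. Lower bounds on one-way quantum communication are commonly derived from random access codes [18] or matrix hypercontractivity [3]. Ours combines an interpolation argument with an inequality for sparse random sums of matrices (Lemma 3), which is the main technical step.

Sections 2 to 5 treat $I$, $J$ and their mixtures. Section 6 treats arbitrary units and can be read directly after Section 2.

## 2 Completely positive theories

### 2.1 States and observables

Throughout, $d\ge2$, $\log$ is the binary logarithm, $\|\cdot\|$ is the operator norm, and implied constants are absolute. For symmetric matrices we write $\langle a,\omega\rangle=\operatorname{Tr}(a\omega)$ and $a[z]=z^\intercal az$.

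The completely positive cone is generated by the matrices $zz^\intercal$ with $z\in\mathbb R^d_+$. Its dual consists of the copositive matrices, those with $e[z]\ge0$ for all $z\ge0$. A *unit* of order $d$ is an interior point $u$ of the dual cone. Equivalently, $u[z]>0$ for all nonzero $z\ge0$.

The *normalised states* are the convex combinations of the *pure states* $zz^\intercal$ with $z\ge0$ and $u[z]=1$. A *measurement* is a finite family of copositive matrices $e_i$ with sum $u$. In state $\omega$ it gives outcome $i$ with probability $\langle e_i,\omega\rangle$.

A measurement with outcomes $\pm1$ is determined by its *observable* $a=e_+-e_-$. The observables are exactly the symmetric matrices such that
$$
|a[z]|\le u[z]\qquad\text{for all }z\ge0 .
$$

### 2.2 One-way communication with bounded error

A *problem* is a partial function $f:\mathcal X\times\mathcal Y\to\{\pm1\}$ on finite sets. Alice receives $x$, Bob receives $y$, and Alice sends one message. We denote by $R(f)$ and $Q(f)$ the numbers of bits and of qubits needed for Bob to output $f(x,y)$ with probability at least $2/3$ whenever it is defined. The parties share no prior resources. The proof of Theorem 3 also applies if they share randomness.

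We say that the unit $u$ *solves $f$ with bias $\beta$* if there are normalised states $\omega_x$ and observables $a_y$ with
$$
f(x,y)\,\langle a_y,\omega_x\rangle\ge\beta
$$
on the domain of $f$. A majority vote over $O(\beta^{-2})$ systems then has error at most $1/3$. By the Holevo bound of [10, Theorem 2], each system has capacity at most $2\log d$ bits. The cost of this protocol is therefore $O(\beta^{-2}\log d)$.

Our simulations use the following remark. Suppose that a message of $m$ bits or qubits lets Bob output a real number with mean $\langle a_y,\omega_x\rangle$ and second moment at most $V$. By Chebyshev's inequality, the sign of the average of $\lceil3V/\beta^2\rceil$ independent runs solves $f$. It suffices to construct such an estimator for pure states, because Alice can sample a pure state afresh in each run.

### 2.3 Mixtures of two units

For an integer $1\le k\le d$, let
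$$
u_k=I+J/k,\qquad \nu_k(v)=\big(\|v\|_2^2+\|v\|_1^2/k\big)^{1/2}.
$$
On the nonnegative orthant we have $J[z]=\|z\|_1^2$, $I[z]=\|z\|_2^2$ and $u_k[z]=\nu_k(z)^2$.

If two units satisfy $u[z]\le u'[z]\le2u[z]$ on the orthant, then rescaling states and observables converts protocols for either into protocols for the other, losing at most a factor $2$ in the bias. Every nonzero nonnegative combination of $I$ and $J$ is, after scaling, related in this way to some $u_k$. Thus the units $u_k$ represent all mixtures.

**Lemma 1.** *Let $(u,\nu)$ be one of $(J,\|\cdot\|_1)$, $(I,\|\cdot\|_2)$ and $(u_k,\nu_k)$. Every observable $a$ satisfies $|v^\intercal aw|\le12\,\nu(v)\nu(w)$ for all $v,w\in\mathbb R^d$.*

*Proof.* If $v,w\ge0$ and $\nu(v)=\nu(w)=1$, then
$$
2|v^\intercal aw|=|a[v+w]-a[v]-a[w]|\le4+1+1.
$$
In general, split $v$ and $w$ into positive and negative parts. Taking either part does not increase $\nu$. ∎

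We also need a standard decomposition from compressed sensing [6].

**Lemma 2.** *Every vector $v$ is a sum of vectors $v^{(1)},v^{(2)},\dots$ with disjoint supports of size at most $k$, such that $\sum_l\|v^{(l)}\|_2\le\sqrt2\,\nu_k(v)$.*

*Proof.* Sort the entries by decreasing absolute value and group them in blocks of $k$. Each entry of $v^{(l+1)}$ has absolute value at most $\|v^{(l)}\|_1/k$, so $\|v^{(l+1)}\|_2\le\|v^{(l)}\|_1/\sqrt k$. The sum of the norms is therefore at most $\|v\|_2+\|v\|_1/\sqrt k\le\sqrt2\,\nu_k(v)$. ∎

## 3 The units $J$ and $I$

**Theorem 1.**

1. *If the unit $J$ of order $d$ solves $f$ with bias $\beta$, then $R(f)=O(\beta^{-2}\log d)$. Conversely, the unit $J$ of order $2^m$ reproduces the output probabilities of any classical one-way decision protocol with $m$ bits.*
2. *If the unit $I$ of order $d$ solves $f$ with bias $\beta$, then $Q(f)=O(\beta^{-2}\log d)$. Conversely, the unit $I$ of order $2^{m+2}$ reproduces the output probabilities of any quantum one-way decision protocol with $m$ qubits.*

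*Proof.* For the unit $J$, the entries of a normalised state $\omega$ form a probability distribution. Alice sends the pair $(i,j)$ with probability $\omega_{ij}$, and Bob outputs $a_{ij}$. The mean is $\langle a,\omega\rangle$, and $|a_{ij}|\le12$ by Lemma 1. For the converse, let $\omega_x$ be the diagonal matrix of Alice's message probabilities, and let $a_y$ be the diagonal matrix of Bob's expected outputs.

For the unit $I$, a normalised state is a density matrix. Alice sends it as a quantum state, and Bob measures the Hermitian matrix $a$. The mean is again $\langle a,\omega\rangle$, and $\|a\|\le12$ by Lemma 1.

For the converse, identify $\mathbb C^{2^m}$ with $\mathbb R^{2^{m+1}}$. Bob's expected output on a unit vector $v$ is then $M[v]$, for a real symmetric $M$ with $\|M\|\le1$. Encode $v$ by the pair of its positive and negative parts, which is a nonnegative unit vector. Define $a[(z,z')]=M[z-z']$. This is an observable, since $\|z-z'\|_2^2\le\|z\|_2^2+\|z'\|_2^2$ for $z,z'\ge0$. Mixed states are encoded by the corresponding mixtures. ∎

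## 4 Simulating the mixed units

**Theorem 2.** *If the unit $u_k$ of order $d$ solves $f$ with bias $\beta$, then*
$$
R(f)=O\big(\beta^{-2}\sqrt k\,\log d\big),\qquad
Q(f)=O\big(\beta^{-2}\min\{\sqrt k,\,d/k\}\log d\big).
$$

The classical bound is tight up to the logarithm. Indeed, the partial matching problem of [11] requires $\Omega(\sqrt n)$ bits and is solved with constant bias by one quantum state of dimension $n$. The construction in Theorem 1 realises this protocol on $4n$ coordinates. If $4n\le k$, then $u_k$ is within a factor $2$ of $I$ on these coordinates, and we may pad with zeros.

*Proof of Theorem 2.* Fix an observable $a$ and a vector $z\ge0$ with $\nu_k(z)=1$.

*Quantum protocol.* For every $w$ we have $\nu_k(w)^2\le(1+d/k)\|w\|_2^2$. Lemma 1 therefore gives $\|az\|_2^2\le144(1+d/k)$. With probability $\|z\|_2^2$, Alice sends the quantum state $z/\|z\|_2$ and Bob measures $a$. Otherwise she tells him to output $0$. The output has mean $a[z]$ and second moment $\|az\|_2^2=O(d/k)$.

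*Classical protocol.* We first show that
$$
\sum_iz_i(az)_i^2=O(1),\qquad \sum_{i,j}z_iz_ja_{ij}^2=O(1). \tag{1}
$$
Applying Lemma 1 with a coordinate vector gives $|(az)_i|\le12\sqrt2$. Applying it with a suitably signed copy of $z$ gives $\sum_iz_i|(az)_i|\le12$. This proves the first bound.

If $w$ has at most $k$ nonzero entries, then $\nu_k(w)\le\sqrt2\|w\|_2$. Hence every submatrix of $a$ with at most $k$ rows and $k$ columns has norm at most $24$. Its entrywise square is a submatrix of its Kronecker square, and so has norm at most $24^2$. Decomposing $z$ by Lemma 2 bounds the second sum in (1) by $2\cdot24^2$.

Let $s=\|z\|_1$, so that $1/2\le s^2\le k$. Alice sends $r=\lceil\sqrt k\rceil+1$ independent indices $i_1,\dots,i_r$ with distribution $z/s$. Consider
$$
U=\frac1{r(r-1)}\sum_{l\ne l'}s^2a_{i_li_{l'}} .
$$
Its mean is $a[z]\in[-1,1]$. Terms with disjoint pairs $\{l,l'\}$ are independent. Bounding the remaining covariances by the corresponding second moments and using (1), we get
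$$
\operatorname{Var}U\le\frac{4s}{r}\sum_iz_i(az)_i^2+\frac{2s^2}{r(r-1)}\sum_{i,j}z_iz_ja_{ij}^2=O(1).
$$

Bob also needs $s^2$. Alice rounds it to one of the two neighbouring powers of $2$, at random, without bias and independently of the indices. This preserves the mean of the estimator and multiplies its second moment by at most $4$. The message has $O(\sqrt k\log d)$ bits.

The remark in Section 2.2, together with $Q(f)\le R(f)$, completes the proof. ∎

## 5 A lower bound on quantum communication

We now show that the better of these two protocols is essentially optimal.

**Theorem 3.** *There is a constant $c>0$ with the following property. For all integers $2\le k\le d$, the unit $u_k$ of order $d$ solves, with bias $c/\sqrt{\log d}$, a problem $f$ for which*
$$
Q(f)\ge c\,\min\Big\{\frac{\sqrt k}{\log k},\ \frac dk\Big\}-\log d .
$$

For $k=\lceil d^{2/3}\rceil$, the completely positive protocol costs $O(\log^2d)$ bits, whereas a one-way quantum protocol needs $\Omega(d^{1/3}/\log d)$ qubits.

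By decreasing $c$, we may assume that $k$ exceeds any given constant and that $k\le n$, where $n=\lfloor d/4\rfloor$. In the remaining cases the bound is vacuous.

### 5.1 A problem on sparse bilinear forms

Let $\Lambda=4\sqrt{k\ln d}$. The inputs are as follows.

- Alice receives $\xi\in\{0,\pm1\}^n$ and $g\in\mathbb R^k$, with $\|\xi\|_1\le2k$ and $\|g\|_2\le2$.
- Bob receives $Y\in\mathbb R^{n\times k}$, all of whose $k\times k$ submatrices have norm at most $\Lambda$.

They are promised that $|\xi^\intercal Yg|\ge k/8$, and $f$ is the sign of $\xi^\intercal Yg$. Both input sets are compact. We replace them by finite subsets, fine enough that rounding to the nearest points changes $\xi^\intercal Yg$ by at most $k/24$.

To solve this problem with $u_k$, select in $z\in\mathbb R^d$ four disjoint blocks $z^1,z^2\in\mathbb R^n$ and $z^3,z^4\in\mathbb R^k$. Put
$$
a_Y[z]=\frac1{2\Lambda}(z^1-z^2)^\intercal Y(z^3-z^4).
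$$
For $z\ge0$ we have $\nu_k(z^1-z^2)\le\nu_k(z)$ and $\|z^3-z^4\|_2\le\nu_k(z)$. Lemma 2 applied to $z^1-z^2$ gives $|a_Y[z]|\le\nu_k(z)^2$. Thus $a_Y$ is an observable.

Alice fills the four blocks with the positive and negative parts of $\xi/\sqrt k$ and of $g$, and sets the other coordinates to zero. Then $\|z\|_2^2\le6$ and $\|z\|_1\le4\sqrt k$, so $\nu_k(z)^2\le22$. Under the promise $z\neq0$, and the state $zz^\intercal/\nu_k(z)^2$ achieves bias at least
$$
\frac{k/8}{22\cdot2\Lambda\sqrt k}=\frac1{1408\sqrt{\ln d}} .
$$

### 5.2 A matrix inequality

We use four known inequalities. All matrices in them are Hermitian of order $D$. The first three are in [22, Chapters 3 to 6].

- For fixed $B_j$ and independent standard Gaussians $\gamma_j$,
$$
\mathbb E\operatorname{Tr}\exp\Big(\sum_j\gamma_jB_j\Big)\le\operatorname{Tr}\exp\Big(\frac12\sum_jB_j^2\Big). \tag{2}
$$
- (Chernoff) For independent $X_i\succeq0$ with $\|X_i\|\le L$,
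$$
\mathbb E\Big\|\sum_iX_i\Big\|\le2\Big\|\sum_i\mathbb EX_i\Big\|+L\ln D. \tag{3}
$$
- (Bernstein) For independent centred $X_i$ with $\|X_i\|\le L$,
$$
\mathbb E\Big\|\sum_iX_i\Big\|\le\Big(2\Big\|\sum_i\mathbb EX_i^2\Big\|\ln(2D)\Big)^{1/2}+\frac L3\ln(2D). \tag{4}
$$
- (Maurey and Pisier [19, Theorem 2.2]) Let $g,g'$ be independent copies of a centred Gaussian vector. For a smooth Lipschitz matrix-valued function $F$ and a convex function $\Phi$,
$$
\mathbb E\,\Phi\big(F(g)-\mathbb EF(g)\big)\le\mathbb E\,\Phi\Big(\frac\pi2\sum_jg'_j\,\partial_jF(g)\Big). \tag{5}
$$

Let $q=k/n$. We denote by $\mathbb P_0$ the law under which the following are independent:

- an $n\times k$ matrix $Y$ of independent standard Gaussians, with rows $Y_i$;
- a vector $g\sim N(0,I/k)$ in $\mathbb R^k$;
- variables $\xi_1,\dots,\xi_n$, each equal to $1,-1,0$ with probabilities $q/2,\,q/2,\,1-q$.

**Lemma 3.** *Let $M(Y)$ be a measurable Hermitian matrix-valued function of order $D$ with $\|M(Y)\|\le1$. Put $c_i(g)=\mathbb E_Y[\sin(Y_i\cdot g)M(Y)]$ and $p=\log(2nD)$. Then*
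$$
\mathbb E_0\Big\|\sum_i\xi_ic_i(g)\Big\|=O\Big(\sqrt{pq}+\frac{p\log p}{\sqrt k}\Big).
$$

A direct use of (4) would give $p^{3/2}/\sqrt k$ as the second term, and only $k^{1/3}$ in Theorem 3. To reach the correct exponent we separate the subspaces on which $M$ depends strongly on one given row. These subspaces overlap little for different rows, so their contributions can be added by the Cauchy–Schwarz inequality.

*Proof of Lemma 3.* **Dependence on one row.** Let
$$
M_i=\mathbb E[M\mid Y_i]-\mathbb EM,\qquad A_i=\mathbb E[M_i^2].
$$
For any vector $v$, the functions $M_iv$ are the projections of $Mv$ onto mutually orthogonal subspaces of $L^2$. Hence
$$
\sum_iA_i\preceq\mathbb E[M^2]\preceq I. \tag{6}
$$

Bessel's inequality similarly gives $\sum_j(\mathbb E[\psi_jN])^2\preceq\mathbb E[N^2]$ for orthonormal real functions $\psi_j$ and any square-integrable Hermitian $N$. Since $\sin(Y_i\cdot g)$ has mean zero,
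$$
c_i(g)=\mathbb E[\sin(Y_i\cdot g)M_i],\qquad \partial_jc_i(g)=\mathbb E[Y_{ij}\cos(Y_i\cdot g)M_i].
$$
Apply Bessel's inequality first with the single function $1$, and then with $Y_{i1},\dots,Y_{ik}$. For every $g$ we obtain
$$
c_i(g)^2\preceq A_i,\qquad\sum_j\big(\partial_jc_i(g)\big)^2\preceq A_i. \tag{7}
$$

**Spectral truncation.** Let $\ell=\lceil\log p\rceil$. For $0\le s\le\ell$, let $P_{i,s}$ be the spectral projection of $A_i$ for the interval $[0,2^{-s}]$. It does not depend on $g$. Put
$$
c_{i,s}(g)=P_{i,s}\,c_i(g)\,P_{i,s},\qquad L_s(g)=\max_i\|c_{i,s}(g)\|.
$$
By (6), $c_{i,0}=c_i$. For a projection $P$ and a Hermitian $B$ we have $(PBP)^2\preceq PB^2P$. Thus (7) implies
$$
c_{i,s}^2\preceq A_i,\qquad\sum_j(\partial_jc_{i,s})^2\preceq2^{-s}I. \tag{8}
$$

The function $c_{i,s}$ is odd, so its mean is zero. By (5), (2) and (8), for every real $\theta$,
$$
\mathbb E_g\operatorname{Tr}\exp(\theta c_{i,s})\le D\exp\Big(\frac{\pi^2\theta^2\,2^{-s}}{8k}\Big).
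$$
Markov's inequality for both signs of $\theta$, and a union bound over $i$, give
$$
\Pr[L_s>t]\le2nD\exp\big(-2^{s+1}kt^2/\pi^2\big).
$$
Integrating this tail yields
$$
\mathbb E\,L_s^2=O(2^{-s}p/k). \tag{9}
$$

**The last level.** Condition on $g$. By (6) and (8), $\sum_i\mathbb E_\xi(\xi_ic_{i,\ell})^2\preceq qI$. Using (4), then (9) and $2^{-\ell}\le1/p$, we find
$$
\mathbb E_0\Big\|\sum_i\xi_ic_{i,\ell}\Big\|=O\big(\sqrt{pq}+p\,\mathbb EL_\ell\big)=O\big(\sqrt{pq}+p/\sqrt k\big). \tag{10}
$$

**The other levels.** Fix $s<\ell$ and let $\Pi_i=P_{i,s}-P_{i,s+1}$. Then $\Pi_i\preceq2^{s+1}A_i$, so $\sum_i\Pi_i\preceq2^{s+1}I$. Moreover,
$$
c_{i,s}-c_{i,s+1}=\Pi_i\,c_{i,s}+\big(\Pi_i\,c_{i,s}P_{i,s+1}\big)^*.
$$
Let $(T_i)$ be either of the families $(c_{i,s})$ and $(c_{i,s}P_{i,s+1})$. In both cases $\|T_i\|\le L_s$ and $T_i^*T_i\preceq A_i$. For the second family this uses that $P_{i,s+1}$ commutes with $A_i$.

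Writing the sum as a block row times a block column gives
$$
\Big\|\sum_i\xi_i\Pi_iT_i\Big\|^2\le\Big\|\sum_i\Pi_i\Big\|\cdot\Big\|\sum_i\xi_i^2\,T_i^*T_i\Big\|.
$$
By (3), conditionally on $g$, the last factor has expectation at most $2q+pL_s^2$. Hence (9) and Jensen's inequality give
$$
\mathbb E_0\Big\|\sum_i\xi_i(c_{i,s}-c_{i,s+1})\Big\|=O\big(\sqrt{2^sq}+p/\sqrt k\big).
$$
Summing over $0\le s<\ell$ and adding (10) proves the lemma. ∎

### 5.3 Proof of Theorem 3

**The hard distributions.** For $b\in\{\pm1\}$ and $W\subseteq\{1,\dots,n\}$, let
$$
Z_{b,W}=\prod_{i\in W}\big(1+b\,\xi_i\sin(Y_i\cdot g)\big).
$$
This function is nonnegative, and its average over the signs of the $\xi_i$ with $i\in W$ equals $1$. It is therefore a probability density with respect to $\mathbb P_0$, and it preserves the joint law of $Y$, $g$ and the $|\xi_i|$.

Let $\mathbb P_{b,\tau}$ be the mixture of these laws in which each $i$ belongs to $W$ independently with probability $\tau$. We claim that under $\mathbb P_{b,1/2}$, with probability $1-O(1/k)$, the inputs satisfy the bounds of Section 5.1 and $b\,\xi^\intercal Yg\ge k/6$.

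By Chebyshev's inequality, $\|\xi\|_1\le2k$ and $\sigma^2:=\|g\|_2^2\in[1/2,2]$ with probability $1-O(1/k)$. A $k\times k$ standard Gaussian matrix has norm above $2\sqrt k+t$ with probability at most $e^{-t^2/2}$ [8]. Take $t=2\sqrt{k\ln d}$. A union bound over at most $d^k$ submatrices shows that Bob's condition fails with probability at most $d^{-k}$.

Given $g$, the terms $\xi_i(Y_i\cdot g)$ are independent. Each has variance at most $q\sigma^2$, and its mean is
$$
\frac{bq}2\,\mathbb E[h\sin h]=\frac{bq}2\,\sigma^2e^{-\sigma^2/2},\qquad h\sim N(0,\sigma^2).
$$
For $\sigma^2\in[1/2,2]$, the quantity $b\,\xi^\intercal Yg$ thus has mean at least $0.19k$ and variance at most $2k$. Chebyshev's inequality proves the claim. In particular, for large $k$, the rounded inputs satisfy the promise and have $f=b$ with probability at least $0.99$.

**Interpolation.** Consider a quantum protocol for $f$ with $m$ qubits. Extend it to all inputs by letting each party round to the nearest permitted input. It is then described by measurable density matrices $\rho(\xi,g)$ and Hermitian matrices $M(Y)$, of order $D=2^m$, with $\|M(Y)\|\le1$.

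Let $V_b(\tau)$ be the expectation of $\operatorname{Tr}(\rho M)$ under $\mathbb P_{b,\tau}$. Then
$$
V_{+1}(0)=V_{-1}(0),\qquad b\,V_b(1/2)\ge0.99/3-0.01=0.32. \tag{11}
$$

Write $v_b(W)=\mathbb E_0[Z_{b,W}\operatorname{Tr}(\rho M)]$, so that
$$
V_b(\tau)=\sum_W\tau^{|W|}(1-\tau)^{n-|W|}v_b(W).
$$
Differentiation gives the Margulis–Russo formula
$$
V_b'(\tau)=\frac1{1-\tau}\,\mathbb E_W\sum_{i\notin W}\big(v_b(W\cup\{i\})-v_b(W)\big). \tag{12}
$$

Fix $W$. For $i\notin W$, let $c_i(g)$ be the average of $\sin(Y_i\cdot g)M(Y)$ over the rows outside $W$. It depends on the rows in $W$ but not on $\xi$. Neither $\rho$ nor $Z_{b,W}$ depends on the rows outside $W$. The inner sum in (12) therefore equals
$$
b\,\mathbb E_0\Big[Z_{b,W}\operatorname{Tr}\Big(\rho\sum_{i\notin W}\xi_ic_i(g)\Big)\Big].
$$
Its absolute value is at most
$$
\mathbb E_0\Big[Z_{b,W}\Big\|\sum_{i\notin W}\xi_ic_i(g)\Big\|\Big]=\mathbb E_0\Big\|\sum_{i\notin W}\xi_ic_i(g)\Big\|.
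$$
The equality holds because the norm does not involve the $\xi_i$ with $i\in W$, and averaging over those variables removes $Z_{b,W}$.

Now fix the rows in $W$ and regard $M$ as a function of the remaining rows. Lemma 3 applies to this function, its terms with $i\in W$ being zero. With $p=m+\log(2n)$ we obtain
$$
|V_b'(\tau)|=O\Big(\sqrt{\frac{pk}n}+\frac{p\log p}{\sqrt k}\Big)\qquad\text{for }0\le\tau\le\tfrac12 .
$$
By (11), the expression in parentheses is bounded below by a positive constant. Hence $p=\Omega(n/k)$ or $p=\Omega(\sqrt k/\log k)$. Since $m\ge p-\log d$, the theorem follows. ∎

## 6 Arbitrary units

### 6.1 A classical simulation for every unit

**Theorem 4.** *Let $u$ be any unit of order $d$, and let $0<\varepsilon<1$. There is a set of at most $(2+2/\sqrt\varepsilon)^d$ pure states with the following property. For every normalised state $\omega$, some mixture $\omega'$ of these pure states gives, in every measurement, an outcome distribution within total variation distance $\varepsilon$ of that of $\omega$.*

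Alice can thus sample a pure state from this mixture and send its name, using $\frac d2\log(1/\varepsilon)+O(d)$ bits. In particular, every problem solved with constant bias has $R(f)=O(d)$.

General results on approximation by polytopes [4] would give an exponent proportional to the dimension, which is of order $d^2$. The improvement comes from the classical fact that a copositive matrix is positive semidefinite on the support of each of its nonnegative zeros [9].

*Proof of Theorem 4.* Let $\mathcal Z=\{z\ge0: u[z]=1\}$, and let $\mathcal E$ be the set of symmetric matrices $e$ with $0\le e[z]\le1$ on $\mathcal Z$. Both sets are compact, and $\mathcal E$ is convex.

We select points of $\mathcal Z$ greedily. Start with any $z_1\in\mathcal Z$ and put $h_1=0$. Suppose that $z_1,\dots,z_{t-1}$ have been chosen and that some $e\in\mathcal E$ satisfies
$$
\lambda:=\max_{z\in\mathcal Z}e[z]>\max_{s<t}e[z_s]+\varepsilon .
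$$
Let $z_t$ be a maximiser and put $h_t=\lambda u-e$. Then
$$
0\le h_t[z]\le1\ \text{ on }\mathcal Z,\qquad h_t[z_t]=0,\qquad h_t[z_s]>\varepsilon\ \text{ for }s<t. \tag{13}
$$

Let $v$ be any real vector whose support lies in that of $z_t$. For small $\eta>0$ the vectors $z_t\pm\eta v$ are nonnegative, so
$$
0\le h_t[z_t\pm\eta v]=\pm2\eta\,v^\intercal h_tz_t+\eta^2h_t[v].
$$
It follows that $v^\intercal h_tz_t=0$ and $h_t[v]\ge0$.

At any stage of the selection, consider the indices $t$ for which $z_t$ has a given support $S$. Taking the maximum over these indices defines a seminorm on $\mathbb R^S$,
$$
\|v\|_S=\max_t\sqrt{h_t[v]}.
$$
By (13), the corresponding points $z_t$ lie in its unit ball. For two such indices $s<t$,
$$
\|z_s-z_t\|_S^2\ge h_t[z_s-z_t]=h_t[z_s]>\varepsilon .
$$
In the quotient by the kernel of the seminorm, the balls of radius $\sqrt\varepsilon/2$ around these points are disjoint and lie in the ball of radius $1+\sqrt\varepsilon/2$. Comparing volumes shows that there are at most $(1+2/\sqrt\varepsilon)^{|S|}$ such points. Summing over $S$, we see that the selection stops after at most $(2+2/\sqrt\varepsilon)^d$ steps.

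When it stops, $\langle e,\omega\rangle\le\max_te[z_t]+\varepsilon$ for every normalised state $\omega$ and every $e\in\mathcal E$. By the minimax theorem, for each $\omega$ there is a mixture $\omega'$ of the states $z_tz_t^\intercal$ such that $\langle e,\omega-\omega'\rangle\le\varepsilon$ for all $e\in\mathcal E$. The sum of any subset of the effects of a measurement lies in $\mathcal E$, so this is the required bound on total variation. ∎

### 6.2 Polynomially definable 0/1-polytopes

The correlation polytope is $\operatorname{COR}(N)=\operatorname{conv}\{ww^\intercal: w\in\{0,1\}^N\}$. We use the following result, contained in [10, Theorem 6] and its proof. If a circuit of size $\operatorname{poly}(n)$ recognises the vertices of a 0/1-polytope $P\subseteq\mathbb R^n$, then $P$ is the image of a face of $\operatorname{COR}(N)$, with $N=\operatorname{poly}(n)$, under projection onto the first $n$ diagonal entries.

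By placing the constraints of Burer's formulation [5] in the unit, we obtain a bounded-error counterpart of the completely positive extensions of [10].

**Theorem 5.** *Let $P\subseteq\mathbb R^n$ be such an image of a face of $\operatorname{COR}(N)$. Let $(\ell_y)$ be a finite family of affine functions with $|\ell_y|<1$ on $P$. Then there are a unit of order $2N+1$, normalised states $\omega_v$ and observables $a_y$ such that $\langle a_y,\omega_v\rangle=\ell_y(v)$ for every vertex $v$ of $P$ and every $y$.*

*Proof.* An inequality defining the face gives a polynomial $\phi$ of degree at most two that is nonnegative on $\{0,1\}^N$, and whose zeros there project exactly onto the vertices of $P$. For $\mu$ large enough,
$$
1+\mu\phi(w)\pm\ell_y(w_1,\dots,w_n)>0\qquad\text{for all }w\in\{0,1\}^N\text{ and all }y.
$$

Use the variables $z=(z_0,z_1,\dots,z_N,\bar z_1,\dots,\bar z_N)$. Homogenise $1+\mu\phi$ and $\ell_y$ with $z_0$ to obtain quadratic forms $u'[z]$ and $a_y[z]$. Let
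$$
H[z]=\sum_{i=1}^N\big((z_i+\bar z_i-z_0)^2+z_i\bar z_i\big).
$$
This form is nonnegative on the orthant. It vanishes there only on the multiples of the vectors $z(w)=(1,w,\mathbf 1-w)$ with $w\in\{0,1\}^N$.

On the standard simplex, the forms $u'\pm a_y$ are therefore positive in a neighbourhood of the zeros of $H$. Outside this neighbourhood $H$ is bounded away from zero. Hence, for large $\lambda$, all the forms $u'+\lambda H\pm a_y$ are positive on the simplex.

It follows that $u=u'+\lambda H$ is a unit and that each $a_y$ is an observable. For a vertex $v$, choose a zero $w$ of $\phi$ that projects to $v$, and let $\omega_v=z(w)z(w)^\intercal$. Then $\langle u,\omega_v\rangle=1$ and $\langle a_y,\omega_v\rangle=\ell_y(v)$. ∎

**Corollary 6.**

1. *For $d=2n+1$, some unit of order $d$ solves with bias $1/2$ a problem with $Q(f)=\Omega(d)$.*
2. *There are total functions $f_t$ that are solved with bias $3/8$ by units of order $\operatorname{poly}(t)$, and that require $\Omega(t^{1/3})$ qubits even with two-way communication.*

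*Proof.* For the first statement, take $P=[0,1]^n$, $N=n$ and $\ell_y(x)=x_y-1/2$. This solves the index problem, which requires $\Omega(n)$ qubits of one-way communication [18].

For the second we use the function of Chattopadhyay, Mande and Sherif [7]. The inputs are $x,y\in\{0,1\}^{\binom t2}$, and the question is whether the tournament on $t$ vertices encoded by $x\oplus y$ has a sink. Its two-way quantum communication complexity is $\Omega(t^{1/3})$ [1, 21].

A vertex $v$ is a sink exactly when the restriction $x_v$ of $x$ to the edges at $v$ equals a string $y'_v$ known to Bob. This happens for at most one vertex.

Choose a prime $r\in[4t^2,8t^2]$, and read $x_v$ and $y'_v$ as polynomials over $\mathbb F_r$ of degree less than $t$. Let $\chi(x)\in\{0,1\}^{tr^2}$ list the indicator vectors of the graphs of the polynomials $x_v$. Define $\chi'(y)$ in the same way from the $y'_v$. Distinct polynomials agree at fewer than $t$ points. Hence $\chi(x)\cdot\chi'(y)/r$ lies in $[1,5/4]$ if there is a sink, and in $[0,1/4]$ otherwise.

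The vectors $\chi(x)$ can be recognised in polynomial time by interpolation. Theorem 5 therefore applies to their convex hull, with $N=\operatorname{poly}(t)$ and $\ell_y(\chi)=\chi\cdot\chi'(y)/r-5/8$. This gives bias $3/8$. ∎

Theorem 4 and Corollary 6 together show that, at constant bias, the largest cost of simulating a completely positive system of order $d$, over all units, is $\Theta(d)$, whether it is counted in bits or in qubits.
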